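# The Price of Not Being Picky in One-Pass Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much accuracy one-pass AdaBoost can lose by using every base classifier it meets, instead of skipping the poor ones.

We first construct a source on which the PickyAdaBoost algorithm of Barutcuoglu, Long and Servedio, with any threshold in a wide range, has error $\epsilon$, while AdaBoost, run in a random order, has error $\tilde\Omega(1/\sqrt{\ln(1/\epsilon)})$. In the previously known separation, both errors were polynomial in $\epsilon$.

We next show that this example is extremal up to a factor $O(\ln\ln(1/\epsilon))$. If the pool contains $k$ classifiers that err independently, each with probability at most $\epsilon$, then one pass of AdaBoost in a random order has expected exponential loss, and hence expected error, at most $(C/\ln(1/\epsilon))^{k/2}$. This holds whatever else the pool contains. For small $\epsilon$, the bound on the loss is tight up to the constant $C$.

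## 1 Introduction

A one-pass boosting algorithm goes through a pool of base classifiers once and fixes the voting weight of each as it arrives. Barutcuoglu, Long and Servedio [1] studied two such versions of AdaBoost [4]. The plain version uses every base classifier. The *picky* version skips those whose advantage under the current distribution is below a threshold in magnitude.

Skipping can help because poor classifiers may shift weight onto the few examples that an excellent classifier gets wrong. In the example of [1, Section 3], PickyAdaBoost has error $\epsilon=2^{-\Theta(n)}$ on a pool of $n+1$ classifiers, and the error of AdaBoost is $2^{\Omega(n)}$ times larger. This happens in one particular order, and with constant probability in a random order. We know of no stronger separation. Yet AdaBoost still does well in that example: its error is $\epsilon^{\Omega(1)}$. One might therefore guess that, once the pool is shuffled, pickiness is worth only a constant factor in the exponent. We show that it is worth far more, and determine how much.

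**Contributions.** Write $L=\ln(1/\epsilon)$. In Section 2 we construct, for each sufficiently small $\epsilon$, a pool of $O(L^2)$ classifiers, one of which has error $\epsilon$. PickyAdaBoost, with any threshold between $1/L$ and $1/2-\epsilon$, has error exactly $\epsilon$ in every order. In 99% of the orders, AdaBoost has exponential loss $\Omega(1/\sqrt L)$ and error $\Omega(1/(\sqrt L\ln L))$. The size of the pool is within a factor $O(\ln L)$ of the smallest that permits this. In a specially chosen order, a second source drives the error of AdaBoost to nearly $1/2$.

In Section 3 we prove a matching limit for random order. For every pool containing a classifier of error at most $\epsilon$, the expected loss of AdaBoost is $O(1/\sqrt L)$, independently of the size of the pool. So the worst-case expected loss is $\Theta(1/\sqrt L)$, and the worst-case expected error is $L^{-1/2+o(1)}$. For the error, a factor $\ln L$ remains between our two bounds.

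Both results extend to the diverse base classifiers of Dasgupta and Long [3]. With $k$ diverse classifiers of small error $\epsilon$, the worst-case expected loss is $(\Theta(1/L))^{k/2}$, whereas their majority vote has error at most $(4\epsilon)^{k/2}$. The same method bounds the expected error by $2e^{-\Omega(\gamma^2k)}$ for every advantage $\gamma=1/2-\epsilon$. Thus plain AdaBoost, in a random order, has the guarantee proved in [1, Theorem 5] for a tuned, picky form of Boost-by-Majority.

The closest work to Section 3 is the analysis of randomly permuted coordinate descent by Li and Sun [6, Lemma 3.1]. For a convex $f$ with 1-smooth coordinates, they show that one sweep of unit gradient steps from the origin decreases $f$, in expectation, by at least $\frac12\max_u\{f(0)-f(u)-\|u\|_2^2/4\}$. Taking $f$ to be the logarithm of the loss gives expected log-loss $-\Omega(\gamma^2k)$ for a fixed-step variant of AdaBoost. However, a vector $u$ supported on $k$ classifiers certifies a decrease of at most $k/2$, however accurate they are. To obtain the dependence on $\epsilon$, we instead control how far AdaBoost's distribution moves in relative entropy. The view of AdaBoost's updates as entropy projections is due to Kivinen and Warmuth [5].

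## 2 AdaBoost can waste a nearly perfect base classifier

A source is a distribution $\mathcal D$ over labeled examples $(x,y)$, together with a finite pool of $\{-1,1\}$-valued base classifiers $b_i$. Only the signs $z_i=yb_i(x)$ matter, so we regard $\mathcal D$ as a distribution over sign vectors $z$. Every such distribution arises from a source: take $y$ uniform, $x=yz$ and $b_i(x)=x_i$. We assume that no $z_i$ is almost surely constant, so that all voting weights are finite. As in [1], expectations are computed exactly and errors are measured under $\mathcal D$.

**Definition 1 ([3])** *A set $G$ of base classifiers is* diverse with error $\epsilon$ *if the variables $z_i$, $i\in G$, are mutually independent under $\mathcal D$, and $\mathcal D(z_i=-1)\le\epsilon$ for each $i\in G$.*

**AdaBoost.** The algorithm maintains a distribution $Q$, initially $\mathcal D$. When $b_i$ arrives, its *edge* is $\theta_i=\mathbf E_Q[z_i]$, which is twice its advantage. Its *weight* and its *progress* are
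$$\alpha_i=\tfrac12\ln\frac{1+\theta_i}{1-\theta_i},\qquad d_i=-\tfrac12\ln(1-\theta_i^2).$$
The next distribution $Q'$ is given by
$$\frac{Q'(z)}{Q(z)}=e^{d_i-\alpha_iz_i}=\frac{1-\theta_iz_i}{1-\theta_i^2}.\tag{1}$$
Comparing power series shows that $\theta_i^2\le2d_i$ and $|\alpha_i-\theta_i|\le d_i$. Hence
$$\ln\frac{Q'(z)}{Q(z)}\le 2d_i-\theta_iz_i.\tag{2}$$

The final vote has margin $F=\sum_i\alpha_iz_i$ and *loss* $Z=\mathbf E_{\mathcal D}[e^{-F}]$. By the standard analysis [4, 8], its error satisfies
$$\mathrm{err}\le Z=e^{-\Delta},\qquad\text{where }\Delta=\sum_id_i.$$
If $b_i$ has error $p_i$ under $Q$ when it arrives, then $e^{-d_i}=2\sqrt{p_i(1-p_i)}$. None of our results depends on how ties in the vote are broken.

**PickyAdaBoost.** With threshold $\overline\gamma$, this algorithm ignores $b_i$ and leaves $Q$ unchanged if $|\theta_i|/2<\overline\gamma$. Otherwise it takes the same step as AdaBoost.

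Our sources are mixtures of product distributions, which we call *types*. The *share* of a type is its contribution $\mathbf E_{\mathcal D}[e^{-F}\mathbf 1_{\text{type}}]$ to the loss of the current vote. Since the factor in (1) depends only on $z_i$, we have the following.

**Lemma 2** *After any number of steps, $Q$ is a mixture of product distributions, and within each type every unused coordinate has its original mean. Suppose the next classifier used has edge $\theta$, and has mean $a$ within some type. Then the probability of that type is multiplied by $(1-\theta a)/(1-\theta^2)$, and its share is multiplied by $(1-\theta a)/\sqrt{1-\theta^2}$.*

### 2.1 The construction

In Sections 2.1 and 2.2, $L=\ln(1/\epsilon)$ exceeds a sufficiently large absolute constant. Set
$$\beta=\frac1L,\qquad \kappa=\frac{\frac12\ln L+4}{L},\qquad \mu=\frac{e^{-8}}{\sqrt L\,\ln L}.$$
The pool consists of a strong classifier $b_0$ and weak classifiers $b_1,\dots,b_m$. There are three types, and the coordinates are independent within each.

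| Type | Probability | $z_0$ | Mean of each of $z_1,\dots,z_m$ |
|---|---|---|---|
| typical | $1-\epsilon-\mu$ | $+1$ | $\beta$ |
| outlier | $\epsilon$ | $-1$ | $-1$ |
| fragile | $\mu$ | $+1$ | $-\kappa$ |

The weak classifiers raise the probability of the outliers until it cancels their edge on the typical examples. At that point $b_0$ appears to have error about $1/L$, so it receives weight only about $\frac12\ln L$. This is small enough to be outvoted on the fragile examples. The device of having one kind of example distort the vote and another suffer from it is also used, for a different purpose, in [7].

Let $r$ and $q$ be the current probabilities of the outlier and fragile types, each divided by that of the typical type. Initially $\epsilon\le r\le2\epsilon$ and $q\le2\mu$. By Lemma 2, every unused weak classifier has edge
$$\theta=\frac{g}{1+r+q},\qquad\text{where } g=\beta-r-\kappa q.$$
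Using it changes the ratios to
$$r'=r\,\frac{1+\theta}{1-\beta\theta},\qquad q'=q\,\frac{1+\kappa\theta}{1-\beta\theta}.\tag{3}$$

**Claim 3** *Using a weak classifier does not change the sign of $g$.*

**Proof:** By (3),
$$(1-\beta\theta)g'=g-\theta(\beta^2+r+\kappa^2q)=g\left(1-\frac{\beta^2+r+\kappa^2q}{1+r+q}\right).$$
The last factor is positive because $\beta,\kappa<1$. □

### 2.2 Base classifiers in a random order

We treat the steps before and after $b_0$ separately.

**Claim 4** *When $b_0$ reaches AdaBoost, we have $\kappa q\le\beta/2$, the squares of the weights assigned so far sum to at most $2$, and the typical share is at least $e^{-2}/2$. If more than $8L^2$ weak classifiers precede $b_0$, then also $r\ge\beta/4$, and their weights sum to at least $L-2\ln L$.*

**Proof:** Initially $g>0$. By Claim 3, we have $0<\theta\le\beta$ and $r<\beta$ until $b_0$ is used. Each step has weight $\alpha\in[\theta,2\theta]$. By (3), it increases $\ln r$ by $(1+O(\beta))\alpha$, and increases $\ln q$ by at most $(\kappa+2\beta)\alpha$.

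Let $\sigma$ be the sum of the weights so far, and let $r_0$ be the initial value of $r$. Then
$$\sigma=(1+O(\beta))\ln(r/r_0).\tag{4}$$
Since $r<\beta$, this gives $\sigma\le L-\ln L+O(1)\le L$. Consequently
$$q\le2\mu e^{\kappa L+2}=\frac{2e^{-2}}{\ln L}.$$
As $\kappa\le\beta\ln L$, we have $\kappa q\le\beta/2$ throughout. The squares of the weights sum to at most $2\beta\sigma\le2$. The typical share is at least $\frac12\prod(1-\beta\theta)\ge\frac12e^{-2\beta\sigma}\ge\frac12e^{-2}$.

While $r<\beta/4$, we have $g\ge\beta/4$, and so $\alpha\ge\theta\ge\beta/8$. Since $\sigma\le L$, there are at most $8L^2$ such steps. The ratio $r$ is increasing, and once $r\ge\beta/4$, equation (4) gives $\sigma\ge L-\ln L-O(1)\ge L-2\ln L$. □

**Claim 5** *Suppose either algorithm uses $b_0$ at a time when $\kappa q\le\beta/2$. Then the weights it assigns afterwards satisfy $\sum|\alpha_i|\le\ln(4L)$ and $\sum\alpha_i^2\le12$, and the steps after $b_0$ do not decrease the typical share.*

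**Proof:** The hypothesis implies $q\le1$. The step on $b_0$ leaves $q$ unchanged and gives the outliers probability $1/2$. So just after it, $r=1+q\le2$ and $g<0$. By Claim 3 all later edges are negative. Thus $r$ and $q$ decrease, and by Lemma 2 the typical share does not.

By (3), each step multiplies $r$ by at most $1-|\theta|\le e^{-|\alpha|}$. On the other hand, $g<0$ forces $r>\beta-\kappa q\ge\beta/2$. This proves $\sum|\alpha_i|\le\ln(4L)$.

Just after $b_0$, the loss is $1+r+q\le4$ times the typical share. The loss never falls below that share, so the later progress totals at most $\ln4$. Also $|\theta|\le(r+\kappa q)/(1+r+q)\le2/3$, which implies $|\alpha|\le2|\theta|$. Therefore $\sum\alpha_i^2\le8\sum d_i\le8\ln4<12$. □

We can now prove the separation.

**Theorem 6** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $L=\ln(1/\epsilon)$, $k\ge1$ and $0<\delta<1$. There is a source with $O(k^2L^2/\delta)$ base classifiers, $k$ of which are diverse with error $\epsilon$, such that:*

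*(i) In every order and for every $\overline\gamma\in[1/L,\,1/2-\epsilon]$, PickyAdaBoost has error at most $(4\epsilon)^{k/2}$. For $k=1$ its error is exactly $\epsilon$.*

*(ii) With probability at least $1-\delta$ over a uniformly random order, AdaBoost has*
$$Z\ge\left(\frac{c}{\sqrt L}\right)^k\qquad\text{and}\qquad\mathrm{err}\ge\left(\frac{c}{\sqrt L\,\ln L}\right)^k.$$

**Proof:** Take $m=\lceil9kL^2/\delta\rceil$, and first consider one copy of the construction.

Under $\mathcal D$, each weak classifier has advantage between $0$ and $\beta/2$. So PickyAdaBoost skips everything before $b_0$. It gives $b_0$ weight $\frac12\ln\frac{1-\epsilon}{\epsilon}>\ln(4L)$, which by Claim 5 exceeds the total magnitude of all later weights. Its vote therefore agrees with $b_0$ everywhere. Its error is $\epsilon$ and its loss is at most $2\sqrt\epsilon$.

Now consider AdaBoost. Except with probability $(8L^2+1)/(m+1)\le\delta/k$, more than $8L^2$ weak classifiers precede $b_0$. In that case Claim 4 gives
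$$\alpha_0=\tfrac12\ln\frac{1+q}{r}\le\tfrac12\ln(8L).$$
The step on $b_0$ multiplies the typical share by $e^{-\alpha_0}$. Claims 4 and 5 then give $Z\ge e^{-2}/(2\sqrt{8L})$.

Condition on a fragile example. By the same two claims, $F$ has variance at most $14$ and mean at most
$$\tfrac12\ln(8L)-\kappa\bigl(L-2\ln L-\ln(4L)\bigr)=\tfrac12\ln8-4+o(1)\le-2.$$
By Cantelli's inequality, $F<0$ with conditional probability at least $4/(4+14)$. Hence $\mathcal D(F<0)\ge2\mu/9$.

For general $k$, let $z$ consist of $k$ independent copies. By (1), the distribution $Q$ remains a product over the copies, so each copy evolves as it would alone. The total margin is the sum of $k$ margins that are independent under $\mathcal D$. The losses therefore multiply, and the vote errs whenever all $k$ margins are negative. A union bound over the $k$ induced orders completes the proof. □

### 2.3 Base classifiers in a fixed order

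A large pool is necessary for Theorem 6, even if the order may be chosen freely.

**Proposition 7** *If a pool of $n$ classifiers contains one with error at most $\epsilon=e^{-L}$, then in every order AdaBoost has $Z\le\max\{e^{-L^2/(8n)},\,2\epsilon^{1/4}\}$.*

**Proof:** Let $\Delta_0$ be the progress made before that classifier arrives. If $\Delta_0\ge L^2/(8n)$ we are done. Otherwise, the earlier edges satisfy $\sum|\theta_i|\le\sqrt{2n\Delta_0}\le L/2$. By (2), the classifier has error $p\le\epsilon e^{2\Delta_0+L/2}$ on arrival. Hence $Z\le2e^{-\Delta_0}\sqrt p\le2\epsilon^{1/4}$. □

For large $L$, an error of $1/L$ or more thus requires $n\ge L^2/(8\ln L)$. The source of [1] has $n=\Theta(L)$, which explains why AdaBoost's error on it is $\epsilon^{\Omega(1)}$.

With a large pool and a chosen order, the separation can be made complete. The idea is that many small projections can move a point a long way at almost no cost, as in the quantum Zeno effect.

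**Proposition 8** *Fix $0<\epsilon<1/2$, $0<\overline\gamma\le1/2-\epsilon$, $k\ge1$ and $\delta>0$. There are a source and an order for which PickyAdaBoost outputs the majority vote of $k$ classifiers that are diverse with error $\epsilon$, while AdaBoost has error at least $1/2-\delta$.*

**Proof:** Use two types: typical, with $z_0=1$, and outlier, with $z_0=-1$ and probability $\epsilon$. Let $\eta=\overline\gamma/2\le1/4$, and let $\theta\in(0,\eta]$ be a parameter that will tend to $0$.

We define the weak classifiers one at a time. If AdaBoost currently gives the outliers probability $p$, the next one has mean $\theta+up$ on typical examples and $\theta-u(1-p)$ on outliers, for some $u\in[-\eta,\eta]$. Its edge is exactly $\theta$. By Lemma 2, it multiplies $p$ by
$$1+\frac{\theta u(1-p)}{1-\theta^2}.$$
Take $u=\eta$ until $p$ reaches exactly $1/2$, reducing $u$ in the last step if necessary. Then present $b_0$, which gets weight $0$. Then take $u=-\eta$, again adjusting the last step, until $p$ is exactly $\epsilon$.

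Use $k$ independent copies of this source, one after another. Within each type, every weak classifier has mean at most $2\eta$ in magnitude. So PickyAdaBoost skips them all, and it gives the $k$ strong classifiers equal weights.

As $\theta\to0$ with the other parameters fixed, the total number of weak classifiers is $m=\Theta(1/\theta)$. AdaBoost gives them all the same weight $\alpha\sim\theta$. Condition on the types in all $k$ copies. Then $F$ is $\alpha$ times a sum of $m$ independent signs, each with variance at least $3/4$. Every type ends with its initial probability, so
$$\mathbf E[e^{-F}\mid\text{types}]=Z=(\cosh\alpha)^{-m}\ge e^{-m\alpha^2/2}.$$
By Hoeffding's lemma the left side is at most $\exp(-\mathbf E[F\mid\text{types}]+m\alpha^2/2)$. The conditional mean of $F$ is therefore at most $m\alpha^2$, which is at most $2\alpha\sqrt m=o(1)$ standard deviations. The Berry–Esseen theorem gives $\mathcal D(F<0)\ge1/2-o(1)$. □

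## 3 In a random order, the gap cannot be much larger

Raising the probability of a set from $\epsilon$ to $p\ge1/L$ requires relative entropy about $pL$. In Proposition 8, AdaBoost moves that far while making almost no progress. We show that in a random order it must pay for relative entropy with progress, on average over time. The difficulty is that progress depends on the edges of the unused classifiers, whereas the relative entropy depends on the current edges of those already used.

### 3.1 Running the pass in continuous time

Let $b_i$ arrive at time $\tau_i$, where the $\tau_i$ are independent exponential variables with mean $1$. This gives a uniformly random order. From now on, $\mathbf E$ and $\mathbf{Pr}$ without subscripts refer to these times.

Let $U_t=\{i:\tau_i\ge t\}$, and let $Q_t$ be AdaBoost's distribution after the arrivals strictly before $t$. Write $\theta_i(t)=\mathbf E_{Q_t}[z_i]$, so that $\theta_i=\theta_i(\tau_i)$. Define
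$$K_t=\mathrm{KL}(Q_t\,\|\,\mathcal D),\qquad P_t=-\sum_{i:\tau_i<t}\theta_i\,\theta_i(t),$$
$$\Gamma_t=\sum_{i\in U_t}\theta_i(t)^2,\qquad\Lambda=\int_0^\infty\Gamma_t\,dt,\qquad S=\sum_i\theta_i^2.$$
Summing (2) over the steps before $t$ and averaging under $Q_t$ gives
$$K_t\le P_t+2\Delta.\tag{5}$$

We use two standard tools. The first is the Donsker–Varadhan inequality: for every function $f$ of $z$,
$$\mathbf E_{Q_t}[f]\le K_t+\ln\mathbf E_{\mathcal D}[e^f].\tag{6}$$
This holds for each outcome of the arrival times, so $f$ may depend on them. The second is the exponential supermartingale of a point process.

**Lemma 9 ([2, Chapter VI])** *Let the processes $\phi_i(t)$ be left-continuous, determined by the arrivals before $t$, and bounded on bounded time intervals. Put*
$$\mathcal E_t=\exp\Bigl(\sum_{i:\tau_i<t}\phi_i(\tau_i)-\int_0^t\sum_{i\in U_s}\bigl(e^{\phi_i(s)}-1\bigr)\,ds\Bigr).$$
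*The right-continuous version of $\mathcal E_t$ is a nonnegative supermartingale starting at $1$.*

In particular $\mathbf E[\mathcal E_\infty]\le1$. By the maximal inequality, $\xi=\ln\sup_t\mathcal E_t\ge0$ satisfies $\mathbf{Pr}[\xi\ge a]\le e^{-a}$, and so $\mathbf E[e^{\xi/2}]\le2$. The same is true for any fixed convex combination of such processes. We call a nonnegative variable $\xi$ *light* if $\mathbf E[e^{\xi/2}]\le2$.

### 3.2 Bounding the relative entropy

The next lemma bounds the term $P_t$ in (5). It holds for every pool.

**Lemma 10** *There are a process $Y_t\ge0$ and a random variable $\xi\ge0$, with $\mathbf E[e^{\xi/6}]\le2$, such that almost surely*
$$2P_t\le K_t+Y_t\ \text{ for all }t,\qquad\Lambda\le2(S+\xi),\qquad\int_0^\infty e^{-4t/3}\,Y_t\,dt\le3000(S+\xi).$$

**Proof:** We apply Lemma 9 three times.

*Step 1: the unused edges.* Take $\phi_i(t)=-\theta_i(t)^2$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, we have $\ln\mathcal E_\infty\ge-S+\Lambda/2$. So for a light $\xi_1$,
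$$\Lambda\le2S+2\xi_1.\tag{7}$$

*Step 2: a vote over the unused classifiers.* We define coefficients $v_i(t)$ so that $\sum_{i\in U_t}v_i(t)z_i$ imitates $\sum_{\tau_i<t}\theta_iz_i$. Let
$$v_i(0)=0,\qquad v_i'(t)=\theta_i(t)+v_i(t)-2v_i(t)|v_i(t)|.\tag{8}$$
The right side is nonpositive when $v_i=1$ and nonnegative when $v_i=-1$, so $|v_i|\le1$ always. Each $v_i$ is continuous and determined by the past.

Put $V_t=\sum_{i\in U_t}v_i(t)^2$ and $a(t)=e^{-5t/4}$. Integrate $(av_i^2)'$ up to $\min\{t,\tau_i\}$ and sum over $i$:
$$a(t)V_t+\sum_{\tau_i<t}a(\tau_i)v_i(\tau_i)^2=\int_0^ta(s)\sum_{i\in U_s}\Bigl(\tfrac34v_i(s)^2+2v_i(s)\theta_i(s)-4|v_i(s)|^3\Bigr)ds.$$
Now take $\phi_i=-av_i^2$ in Lemma 9. The inequality $1-e^{-x}\ge x-x^2/2$ gives $1-e^{-av_i^2}\ge a(v_i^2-|v_i|^3/2)$. So there is a light $\xi_2$ such that, for all $t$,
$$\sum_{\tau_i<t}a(\tau_i)v_i(\tau_i)^2\ge\int_0^ta(s)\sum_{i\in U_s}\Bigl(v_i(s)^2-\tfrac12|v_i(s)|^3\Bigr)ds-\xi_2.$$
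Subtract, discard the cubic terms, and use $2v\theta-v^2/4\le4\theta^2$. This yields
$$V_t\le e^{5t/4}(4\Lambda+\xi_2).\tag{9}$$

*Step 3: comparing the two votes.* For each fixed sign vector $z$, let $\mathcal E_t^z$ be the process of Lemma 9 with
$$\phi_i(t)=-2\bigl(\theta_i(t)+v_i(t)\bigr)z_i.$$
Integrating (8) up to $\min\{t,\tau_i\}$ shows that
$$\sum_{\tau_i<t}\phi_i(\tau_i)-\int_0^t\sum_{i\in U_s}\phi_i(s)\,ds=-2\sum_{\tau_i<t}\theta_iz_i+2\sum_{i\in U_t}v_i(t)z_i+4\int_0^t\sum_{i\in U_s}v_i(s)|v_i(s)|z_i\,ds.$$
The last term is at least $-4\int_0^tV_s\,ds$. Since $|\phi_i|\le4$, we also have
$$e^{\phi_i(s)}-1-\phi_i(s)\le4\phi_i(s)^2\le32\bigl(\theta_i(s)^2+v_i(s)^2\bigr).$$
Therefore
$$\ln\mathcal E_t^z\ge-2\sum_{\tau_i<t}\theta_iz_i+2\sum_{i\in U_t}v_i(t)z_i-36\int_0^tV_s\,ds-32\Lambda.\tag{10}$$

The variable $\xi_3=\ln\sup_t\mathbf E_{z\sim\mathcal D}[\mathcal E_t^z]$ is light. By (6), the average of the left side of (10) over $z\sim Q_t$ is at most $K_t+\xi_3$. The first term on the right averages to $2P_t$. The second averages to $2\sum_{i\in U_t}v_i(t)\theta_i(t)\ge-V_t-\Gamma_t$. Hence $2P_t\le K_t+Y_t$, where
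$$Y_t=\xi_3+32\Lambda+\Gamma_t+V_t+36\int_0^tV_s\,ds.$$

By (9), the last two terms total at most $30e^{5t/4}(4\Lambda+\xi_2)$. Since $\int_0^\infty e^{-4t/3}e^{5t/4}dt=12$,
$$\int_0^\infty e^{-4t/3}Y_t\,dt\le\xi_3+360\xi_2+1473\Lambda.$$
Set $\xi=\xi_1+\xi_2+\xi_3$. The stated bounds now follow from (7), and Hölder's inequality gives $\mathbf E[e^{\xi/6}]\le2$. □

### 3.3 Bounding the loss

**Theorem 11** *There are absolute constants $C,c>0$ with the following property. Suppose a finite pool contains a set $G$ of $k\ge1$ classifiers that is diverse with error $\epsilon\in(0,1/2)$. Let $L=\ln(1/\epsilon)$ and $\gamma=1/2-\epsilon$. Then one pass of AdaBoost in a uniformly random order satisfies*
$$\mathbf E[\mathrm{err}]\le\mathbf E[Z]\le\min\Bigl\{(C/L)^{k/2},\ 2e^{-c\gamma^2k}\Bigr\}.$$

**Proof:** Let $Y_t$ and $\xi$ be as in Lemma 10, and put $B=13000$.

*The first bound.* For $i\in G$, let $p_i(t)=Q_t(z_i=-1)$ and $p_i=p_i(\tau_i)$. Call the step on $b_i$ *regular* if $i\in G$ and $e^{-L/4}\le p_i\le1/2$. Let $\Delta'$ be the total progress of all steps that are not regular, including those outside $G$. Define
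$$W=\int_0^\infty e^{-4t/3}\sum_{i\in G}\bigl(1+Lp_i(t)\bigr)\,dt.$$
We prove the following claim below. It involves $\Delta'$ in place of $\Delta$, which is what avoids an extra logarithmic factor in the theorem.

**Claim 12** *Almost surely, $W\le B(\Delta'+k+\xi)$.*

Consider the three possibilities for $i\in G$:

- If the step is regular, then $e^{-d_i}\le2\sqrt{p_i}$.
- If $p_i>1/2$, then $e^{-d_i/2}\le1\le2\sqrt{p_i}$.
- If $p_i<e^{-L/4}$, then $e^{-d_i/2}\le\sqrt2\,e^{-L/16}\le3/\sqrt L$.

Only half the progress of a non-regular step is used in these estimates. Hence
$$Z\le e^{-\Delta'/2}\,(9/L)^{k/2}\prod_{i\in G}(1+Lp_i)^{1/2}.\tag{11}$$

Let $\eta=1/(12B)$ and $T=\sum_{i\in G}\tau_i$. Apply Lemma 9 with
$$e^{\phi_i(t)}=\eta\,e^{-4t/3}\bigl(1+Lp_i(t)\bigr)\quad\text{for }i\in G,$$
and with $\phi_i=0$ for $i\notin G$. The integral in the definition of $\mathcal E_\infty$ is at most $\eta W-T$, so
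$$\mathcal E_\infty\ge\eta^ke^{-T/3-\eta W}\prod_{i\in G}(1+Lp_i).$$
By Claim 12, $\eta W\le(\Delta'+k+\xi)/12$. Substituting into (11), and discarding the factor $e^{-\Delta'/2+\Delta'/24}\le1$, we get
$$Z\le\left(\frac{9e^{1/12}}{\eta L}\right)^{k/2}\mathcal E_\infty^{1/2}\;e^{T/6}\;e^{\xi/24}.$$
We know that $\mathbf E[\mathcal E_\infty]\le1$, $\mathbf E[e^{2T/3}]=3^k$ and $\mathbf E[e^{\xi/6}]\le2$. Hölder's inequality with exponents $2,4,4$ gives $\mathbf E[Z]\le(C/L)^{k/2}$.

*The second bound.* Let $j_t=|G\cap U_t|$, and apply (6) to $f=-\gamma\sum_{i\in G\cap U_t}z_i$. Independence and Hoeffding's lemma give $\ln\mathbf E_{\mathcal D}[e^f]\le-\frac32\gamma^2j_t$. Thus
$$\tfrac32\gamma^2j_t\le K_t+\gamma\sum_{i\in G\cap U_t}\theta_i(t)\le K_t+\tfrac12\gamma^2j_t+\tfrac12\Gamma_t.$$
By (5) and Lemma 10, $K_t\le Y_t+4\Delta$. Hence $\gamma^2j_t\le Y_t+4\Delta+\Gamma_t/2$. Integrate against $e^{-4t/3}$, and use Lemma 10 together with $S\le2\Delta$:
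$$\gamma^2R\le B(\Delta+\xi),\qquad\text{where }R=\sum_{i\in G}\int_0^{\tau_i}e^{-4t/3}\,dt.$$
It follows that $Z\le e^{-\Delta/12}\le e^{\xi/12}e^{-\gamma^2R/(12B)}$. The $k$ terms of $R$ are independent, lie in $[0,1]$ and have mean $3/7$. By the Cauchy–Schwarz inequality and the bound $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbf E[Z]\le\sqrt2\left(1-\frac{\gamma^2}{28B}\right)^{k/2}\le2e^{-\gamma^2k/(56B)}.\qquad\text{(Theorem 11)}\quad\square$$

**Proof of Claim 12:** Apply (6) to $f=L\sum_{i\in G}\mathbf 1[z_i=-1]$. By diversity, $\mathbf E_{\mathcal D}[e^f]\le(1+\epsilon e^L)^k=2^k$. So for all $t$,
$$L\sum_{i\in G}p_i(t)\le K_t+k.\tag{12}$$

A regular step multiplies $Q(z)$ by $1/(2p_i)\le e^{L/4}$ if $z_i=-1$, and by at most $1$ otherwise. Since $1-\theta_iz_i\ge0$, such a step satisfies
$$\ln\frac{Q'(z)}{Q(z)}\le\frac L4\,\mathbf 1[z_i=-1]+1-\theta_iz_i.$$
Use this for the regular steps before $t$, and use (2) for the others. Averaging under $Q_t$ and applying (12) gives
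$$K_t\le P_t+2\Delta'+k+\tfrac14(K_t+k).$$
With $2P_t\le K_t+Y_t$, this becomes $K_t\le2Y_t+8\Delta'+5k$. There are at most $k$ regular steps, so $S\le2\Delta'+k$. By (12) and Lemma 10,
$$W\le\int_0^\infty e^{-4t/3}(K_t+2k)\,dt\le6000(2\Delta'+k+\xi)+8\Delta'+7k\le B(\Delta'+k+\xi).\qquad\square$$

Combining Theorem 11 with Theorem 6 for $\delta=1/2$ gives the following.

**Corollary 13** *There are absolute constants $c,C,\epsilon_0>0$ such that the following holds for all $0<\epsilon\le\epsilon_0$ and $k\ge1$, with $L=\ln(1/\epsilon)$. Take suprema over all sources containing $k$ classifiers that are diverse with error $\epsilon$. Then one pass of AdaBoost in a uniformly random order satisfies*
$$\left(\frac cL\right)^{k/2}\le\sup\mathbf E[Z]\le\left(\frac CL\right)^{k/2},\qquad\left(\frac{c}{L\ln^2L}\right)^{k/2}\le\sup\mathbf E[\mathrm{err}]\le\left(\frac CL\right)^{k/2}.$$

A single classifier of error at most $\epsilon$ is a diverse set, so the case $k=1$ needs no independence assumption. We do not know whether the factor $\ln^2L$ in the lower bound on the error can be removed.

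## References

[1] Z. Barutcuoglu, P. M. Long and R. A. Servedio. One-pass boosting. In *NIPS*, 2007.

[2] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[3] S. Dasgupta and P. M. Long. Boosting with diverse base classifiers. In *COLT*, 2003.

[4] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 55(1):119–139, 1997.

[5] J. Kivinen and M. K. Warmuth. Boosting as entropy projection. In *COLT*, 1999.

[6] X. Li and R. Sun. Tight complexity of randomly permuted coordinate descent. arXiv:2612.09654, 2026.

[7] P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78(3):287–304, 2010.

[8] R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 37:297–336, 1999.
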